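\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On the steady-state transform of a Markov-dependent reflected autoregressive process: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recursion $W_{n+1}=[aW_n+S_n-A_{n+1}]^+$, $0<a<1$, in which a finite irreducible Markov chain selects the law of the service time $S_n$ and the rate of the exponential interarrival time $A_{n+1}$. Assuming that a steady state exists, Dimitriou expressed its transform vector as a series of matrix products plus an infinite product applied to the stationary vector of the chain. We give a short proof of this formula under the same assumption. Instead of iterating the stationary equation, we unroll the time-dependent recursion of an initially empty system. No remainder appears, the series converges by the ratio test, and the convergence of the product term follows as a consequence. We also prove that the linear system for the constants in the formula has exactly one solution. When the ratio of two arrival rates is a positive integer power of $a$, the equations of that system are read as limits.
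\end{abstract}

\noindent\textbf{Keywords}: Reflected autoregressive process; Markov-modulation; Laplace-Stieltjes transform; Coupling

\section{Introduction}
A reflected autoregressive process evolves according to
\begin{equation}\label{rec}
W_{n+1}=[aW_n+S_n-A_{n+1}]^+,\qquad 0<a<1.
\end{equation}
It models a queue in which each arrival discards a fixed share of the waiting work. For independent input with exponential interarrival times, Boxma, Mandjes and Reed \cite{bmr} found the transient and stationary transforms by iterating a functional equation. Their method was extended to other scalar recursions in \cite{abr,blmp,df}.

In \cite{dim}, Dimitriou let a finite Markov chain govern the input, as Adan and Kulkarni \cite{ak} had done for $a=1$. The main result of that paper is a formula for the steady-state transform vector $\tilde Z(s)$ \cite[Theorem 4]{dim}, completed by a linear system for the constants in it \cite[Proposition 5]{dim}. The derivation lets time tend to infinity and then iterates the resulting equation
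\begin{equation}\label{fix}
\tilde Z(s)=H(s)\tilde Z(as)+\tilde V(s).
\end{equation}
This leaves the remainder $H(s)H(as)\cdots H(a^{n-1}s)\tilde Z(a^ns)$. The remainder is the difficult part, because $H(0)$ has spectral radius one. One has to show that $\tilde Z(a^ns)$ may be replaced by $\tilde Z(0)$, and that the resulting product converges. In \cite{dim} this is addressed by Lemma 2, whose proof treats the largest-entry norm as submultiplicative, and by the informal Remark 3.

The closest later work is by Dimitriou and Adan \cite[Theorem 1]{da}, who treat a more general equation than \eqref{fix}. They assume a finite mean workload and an analytic continuation of $H$ across the imaginary axis. Their proof has five steps: a Lipschitz bound for $\tilde Z$, a bound on the products, the vanishing of the replacement error, the convergence of the series, and a Cauchy estimate for the product term.

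\subsection{Our contribution}
We work with the basic model of \cite[Section 2.1]{dim}, where interarrival times are exponential given the background state and a steady state is assumed to exist.
\begin{enumerate}
\item We prove the formula of \cite[Theorem 4]{dim} by iterating first and letting time tend to infinity afterwards. The transform of an empty system does not depend on $s$, so the iteration ends exactly at the desired product. The first, third and fifth steps of \cite{da} are replaced by a one-line coupling. The other two reduce to the ratio test, for which we use the column-sum norm, as \cite{da} does. We impose no additional moment condition, and the background chain may be periodic.
\item We prove that the system of \cite[Proposition 5]{dim} has a unique solution, reading its equations as limits when their terms have poles. In \cite{dim}, uniqueness is inferred from that of the stationary distribution. This leaves open the possibility of a second solution that corresponds to no probability distribution. We exclude it by Pythagoras' theorem on the imaginary axis.
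\end{enumerate}

The tools are classical. Comparison with an initially empty queue goes back to Loynes \cite{loy}. Time-dependent transforms for \eqref{rec} were studied through generating functions in \cite{bmr,df} and \cite[Section 5]{dim}, and a passage to the steady state by Abel's theorem is indicated in \cite{df}. The orthogonality behind our uniqueness proof is that of the Hardy spaces of two opposite half-planes, familiar from Wiener-Hopf theory. The proofs of the two results above use no result from these papers.

\subsection{Structure of the paper}
Section \ref{model} sets up the model. The formula is proved in subsection \ref{formula}, and its constants are determined in subsection \ref{constants}. Section \ref{con} comments on related models.

\section{Basic model and analysis}\label{model}
Let $\{Y_n\}_{n\ge0}$ be an irreducible Markov chain on $\{1,\ldots,N\}$, with transition matrix $P=(p_{i,j})$ and stationary column vector $\tilde\pi=(\pi_1,\ldots,\pi_N)^T$. Let $W_0\ge0$, and define $W_n$ by \eqref{rec}. Write $\mathcal F_n$ for the $\sigma$-field generated by $W_0$, $Y_0$ and $(S_{k-1},A_k,Y_k)$, $1\le k\le n$. On the event $\{Y_n=i\}$ we require
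\begin{equation}\label{law}
\Pb(S_n\le y,\ A_{n+1}\le x,\ Y_{n+1}=j\mid\mathcal F_n)=p_{i,j}F_{S,i}(y)(1-e^{-\lambda_jx}),\qquad x,y\ge0.
\end{equation}
Here $\lambda_j>0$, and $F_{S,i}$ is a distribution on $[0,\infty)$ with Laplace-Stieltjes transform $\beta_i^*$.

\emph{We assume throughout that the Markov chain $(W_n,Y_n)$ has a stationary distribution.} This covers the setting of \cite{dim}, where a limiting distribution is assumed to exist. Indeed, the right-hand side of \eqref{rec} is continuous in $W_n$, so a limiting distribution is stationary.

Let $(W,Y)$ have a stationary distribution. By irreducibility, $Y$ has law $\tilde\pi$. For $\re s\ge0$, let $\tilde Z^n(s)$ and $\tilde Z(s)$ be the column vectors with entries
\[
Z_j^n(s)=\E\big(e^{-sW_n}1_{\{Y_n=j\}}\big),\qquad Z_j(s)=\E\big(e^{-sW}1_{\{Y=j\}}\big).
\]
In particular, $\tilde Z(0)=\tilde\pi$. In the notation of \cite{dim}, put $B^*(s)=\diag(\beta_j^*(s))$ and
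\[
L(s)=\diag\Big(\frac{\lambda_j}{\lambda_j-s}\Big),\qquad
F(s)=\diag\Big(\frac{1}{s-\lambda_j}\Big),\qquad
H(s)=L(s)P^TB^*(s).
\]
With $e_j$ the $j$th unit row vector, define the column vectors $\tilde v^n$ and $\tilde v$ by
\begin{equation}\label{v}
v_j^n=e_jP^TB^*(\lambda_j)\tilde Z^n(a\lambda_j),\qquad
v_j=e_jP^TB^*(\lambda_j)\tilde Z(a\lambda_j).
\end{equation}
Finally, let $H_0(s)=I$ and $H_n(s)=H(s)H(as)\cdots H(a^{n-1}s)$. All these products are defined on
\[
\Omega=\{s:\re s\ge0\}\setminus\{a^{-m}\lambda_j:\ m\ge0,\ 1\le j\le N\}.
\]

\subsection{The transform vector of the steady-state workload}\label{formula}
We start from the one-step recursion, which also underlies \cite[Theorem 1]{dim}.

\begin{theorem}\label{th1}
For any law of $(W_0,Y_0)$, any $n\ge0$, and $\re s\ge0$ with $s\notin\{\lambda_1,\ldots,\lambda_N\}$,
\begin{equation}\label{step}
\tilde Z^{n+1}(s)=H(s)\tilde Z^n(as)+sF(s)\tilde v^n.
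\end{equation}
\end{theorem}
\begin{proof}
If $x\ge0$ and $A$ is exponential with rate $\lambda_j$, then
\[
\E e^{-s[x-A]^+}=\int_0^x\lambda_je^{-\lambda_jy}e^{-s(x-y)}\,dy+e^{-\lambda_jx}
=\frac{\lambda_je^{-sx}-se^{-\lambda_jx}}{\lambda_j-s}.
\]
By \eqref{law}, we may apply this on $\{Y_{n+1}=j\}$, conditionally on $x=aW_n+S_n$. Also by \eqref{law},
\[
\E\big(e^{-z(aW_n+S_n)}1_{\{Y_{n+1}=j\}}\big)=e_jP^TB^*(z)\tilde Z^n(az),\qquad \re z\ge0.
\]
Taking $z=s$ and $z=\lambda_j$ gives the $j$th row of \eqref{step}.
\end{proof}

The next theorem is the main result.

\begin{theorem}\label{th2}
Assume that a stationary distribution exists. For every $s\in\Omega$,
\begin{equation}\label{main}
\tilde Z(s)=s\sum_{k=0}^\infty a^k\prod_{m=0}^{k-1}H(a^ms)\,F(a^ks)\tilde v+\prod_{m=0}^\infty H(a^ms)\,\tilde\pi.
\end{equation}
The series converges absolutely. The last term denotes $\Pi(s):=\lim_{n\to\infty}H_n(s)\tilde\pi$, and this limit exists.
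\end{theorem}
\begin{proof}
Let $(\widehat W_n,Y_n)$ be the stationary process, and let $W_n$ be driven by the same input from $W_0=0$. By \eqref{rec}, $|W_n-\widehat W_n|\le a^n\widehat W_0\to0$. Bounded convergence gives $\tilde Z^n\to\tilde Z$ pointwise, and hence $\tilde v^n\to\tilde v$.

Since $W_0=0$, the function $\tilde Z^0$ is identically $\tilde\pi$. Applying \eqref{step} $n$ times therefore gives
\begin{equation}\label{exact}
\tilde Z^n(s)=s\sum_{k=0}^{n-1}a^kH_k(s)F(a^ks)\,\tilde v^{\,n-1-k}+H_n(s)\tilde\pi.
\end{equation}
Let $\|\cdot\|$ denote the $\ell^1$ norm and its operator norm, the largest absolute column sum. Then
\begin{equation}\label{ratio}
\|a^kH_k(s)F(a^ks)\|\le\|F(a^ks)\|\prod_{m=0}^{k-1}\|aH(a^ms)\|.
\end{equation}
Here $F(a^ks)\to F(0)$ and $\|aH(a^ms)\|\to a\|P^T\|=a<1$, so these bounds are summable by the ratio test. By dominated convergence, the first term on the right of \eqref{exact} tends to the first term on the right of \eqref{main}. The left-hand side of \eqref{exact} tends to $\tilde Z(s)$. Hence their difference $H_n(s)\tilde\pi$ converges too, and \eqref{main} follows.
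\end{proof}

\begin{remark}\upshape
For periodic $P$, the product must be applied to $\tilde\pi$ before the limit is taken, since $H_n(0)=(P^T)^n$ does not converge. For aperiodic $P$, the same proof shows that the matrices themselves converge. Start $(W_n,Y_n)$ from $(0,i)$, and run it independently of the stationary process until the two background chains meet, which happens almost surely. From then on give both the same input. Again $\tilde Z^n\to\tilde Z$, and \eqref{exact} holds with $e_i^T$ in place of $\tilde\pi$. Thus every column of $H_n(s)$ tends to $\Pi(s)$.
\end{remark}

\begin{remark}\upshape
A stationary distribution exists whenever $\int\log(1+y)\,dF_{S,i}(y)<\infty$ for all $i$, so service times with infinite mean are allowed. To see this, follow Loynes \cite{loy}: take a two-sided stationary input and put
\[
\widehat W_n=\sup_{k\ge0}\sum_{m=0}^{k-1}a^m(S_{n-m-1}-A_{n-m}).
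\]
This stationary sequence satisfies \eqref{rec} and depends only on past input. It is finite because, by the Borel-Cantelli lemma, $S_{n-m-1}\le a^{-m/2}$ for all large $m$ almost surely.
\end{remark}

\subsection{The linear system for the unknown constants}\label{constants}
It remains to determine $\tilde v$. Put
\[
K(s)=\sum_{k=0}^\infty a^kH_k(s)F(a^ks),\qquad\text{so that}\qquad \tilde Z(s)=sK(s)\tilde v+\Pi(s).
\]
The two limits stated after \eqref{ratio} are uniform on compact subsets of $\Omega$, so the series for $K$ converges uniformly there. Hence $K$, and with it $\Pi=\tilde Z-sK\tilde v$, is continuous on $\Omega$ and analytic in its interior.

The system of \cite[Proposition 5]{dim}, for an unknown vector $\tilde u$, is
\begin{equation}\label{sys}
u_j=e_jP^TB^*(\lambda_j)\big[a\lambda_jK(a\lambda_j)\tilde u+\Pi(a\lambda_j)\big],\qquad j=1,\ldots,N.
\end{equation}
Its terms are defined unless $a^m\lambda_j=\lambda_l$ for some $j,l$ and $m\ge1$. To include those parameter values, we write it as
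\begin{equation}\label{syslim}
u_j=\lim_{s\to\lambda_j}e_jP^TB^*(s)\big[asK(as)\tilde u+\Pi(as)\big],\qquad j=1,\ldots,N,
\end{equation}
where the existence of the limits is part of the condition. By continuity, \eqref{syslim} is the same as \eqref{sys} for all other parameter values.

\begin{proposition}\label{prop}
Assume that a stationary distribution exists. The vector $\tilde v$ has positive entries and is the only solution of \eqref{syslim} in $\mathbb C^N$. In particular, it is the only solution of \eqref{sys} if $a^m\lambda_j\ne\lambda_l$ for all $j,l$ and $m\ge1$.
\end{proposition}
\begin{proof}
By \eqref{v} and irreducibility, every $v_j$ is positive. By \eqref{v} and \eqref{main}, $\tilde v$ solves \eqref{syslim}. Let $\tilde w$ be the difference of two solutions, and put $G(s)=K(s)\tilde w$. Splitting off the first term of the series gives
\begin{equation}\label{G}
G(s)-F(s)\tilde w=aH(s)G(as),
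\end{equation}
or, row by row,
\begin{equation}\label{Gj}
(\lambda_j-s)G_j(s)=a\lambda_j\,e_jP^TB^*(s)G(as)-w_j.
\end{equation}
By \eqref{syslim}, the right-hand side of \eqref{Gj} tends to $0$ as $s\to\lambda_j$.

It follows that all the singularities $a^{-m}\lambda_l$ of $G$ are removable. Otherwise, let $s_0$ be the smallest one that is not. Since $as_0<s_0$, the right-hand side of \eqref{Gj} is analytic at $s_0$, and it vanishes there if $s_0=\lambda_j$. So every $G_j$ is analytic at $s_0$, a contradiction. Thus $G$ is analytic for $\re s>0$ and continuous for $\re s\ge0$.

In this half-plane, $H(s)$ and $F(s)$ are $O(1/|s|)$ as $|s|\to\infty$. By \eqref{G}, there is an $r$ such that $\|G(s)\|\le1+a\|G(as)\|$ for $|s|>r$. Repeating this inequality until the argument has modulus at most $r$ shows that $G$ is bounded. Then \eqref{G} gives $G(s)=O(1/|s|)$.

Now consider vector functions on the imaginary axis, with the Hilbert norm
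\[
\|f\|_\pi^2=\sum_{j=1}^N\frac1{\pi_j}\int_{-\infty}^\infty|f_j(\ii t)|^2\,dt.
\]
Both $G$ and $F\tilde w$ have finite norm. They are orthogonal, because
\[
\int_{-\infty}^\infty G_j(\ii t)\,\overline{\Big(\frac{w_j}{\ii t-\lambda_j}\Big)}\,dt
=-\overline{w_j}\int_{-\infty}^\infty\frac{G_j(\ii t)}{\lambda_j+\ii t}\,dt=0.
\]
The last equality is Cauchy's theorem in the right half-plane, where $G_j(s)/(\lambda_j+s)$ is analytic and $O(|s|^{-2})$.

Multiplication by $H=LP^TB^*$ does not increase this norm. The diagonal factors have entries of modulus at most one on the axis. For $P^T$, the Cauchy-Schwarz inequality and $\sum_i\pi_ip_{i,j}=\pi_j$ give
\[
\sum_j\frac1{\pi_j}\Big|\sum_ip_{i,j}z_i\Big|^2\le\sum_j\sum_ip_{i,j}\frac{|z_i|^2}{\pi_i}=\sum_i\frac{|z_i|^2}{\pi_i},\qquad z\in\mathbb C^N.
\]
Pythagoras' theorem and \eqref{G} now yield
\[
\|G\|_\pi^2+\|F\tilde w\|_\pi^2=\|G-F\tilde w\|_\pi^2\le a^2\|G(a\,\cdot)\|_\pi^2=a\|G\|_\pi^2.
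\]
Since $a<1$, this forces $F\tilde w=0$, and so $\tilde w=0$.
\end{proof}

\section{Concluding remarks and suggestions for future research}\label{con}
Formula \eqref{main} is the limit of the exact identity \eqref{exact}, in which the product term is the contribution of the initial condition. This is why that term needs no estimate of its own.

Apart from the coupling, the proof of Theorem \ref{th2} uses only a recursion of the form \eqref{step} in which $H(s)\to P^T$ as $s\to0$, the matrix $F$ is bounded near $0$, and the vectors $\tilde v^n$ converge. The matrix $F$ may be rectangular. The one-step recursions for mixed-Erlang interarrival times and for the Farlie-Gumbel-Morgenstern copula \cite[Sections 2.2 and 3]{dim} have this form, with $\tilde v^n$ made of values and derivatives of $\tilde Z^n$ at finitely many positive points. Given those recursions, the same argument yields the corresponding expansions away from the poles of their terms.

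We have proved uniqueness of the constants only for the basic model. It would be of interest to extend Proposition \ref{prop} to the larger linear systems of those two models, and to the state-dependent autoregressive parameters of \cite{da}.

\end{document}
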